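\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,tabularx}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A Short Proof of the Full-Curvature Limit in\\Autocorrelation-Based Timescale Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least-squares fit of an exponential to finitely many sample autocorrelations is asymptotically normal under misspecification, with a sandwich variance governed by the full curvature of the criterion. The existing proof combines argmin consistency, a ratio delta method, an implicit-function expansion, and an orthogonality argument that identifies the score. We give a direct proof under the same assumptions. After multiplication by the sample variance, the criterion is, up to constants, the population criterion plus a term that is exactly linear in the autocovariance errors. One inequality then gives consistency together with the root-$T$ rate, and one differentiation gives the score in its final form. The sample autocorrelations are never linearized, and no general theorem on extremum estimators is used. Because the inequality holds on every sample, it also yields convergence of the scaled variance for all Gaussian processes that satisfy the assumptions.
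\end{abstract}

\section{Introduction}\label{sec:introduction}
A timescale for a stationary series can be obtained by fitting the curve $k\mapsto p^k$ to its first $K$ sample autocorrelations. The true autocorrelation function (ACF) need not have this form, and the fit then estimates the parameter of the nearest such curve. Its sampling variance depends on the curvature of the least-squares criterion at the minimum, to which the population residuals contribute.

\citet[Theorem~2.2]{Sim2026} establishes the linear expansion and normal limit of this estimator. The sandwich denominator in that limit is the full curvature, which can differ from the Gauss--Newton curvature used by \citet{Riegner2026}. Sim's proof, the only one known to us, has four stages. Consistency is deduced from uniform convergence of the criterion. The sample autocorrelations are linearized as ratios of autocovariances. The estimator is linearized as an implicit function of the autocorrelations. Finally, orthogonality of the residuals converts the resulting score to the stated one.

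That route follows the usual theory of extremum estimation \citep{White1981,NeweyMcFadden1994} and of sample autocorrelations \citep{RomanoThombs1996}. We use two other familiar devices. Clearing a random denominator to make a problem linear is the idea behind the intervals of \citet{Fieller1954}. Bounding the displacement of a minimizer by setting quadratic growth against a Lipschitz perturbation is standard in optimization \citep[Proposition~4.32]{BonnansShapiro2000}, and has a stochastic counterpart in rate theorems for M-estimators \citep[Theorem~5.52]{vanderVaart1998}. These works are cited for the ideas only; the instances needed here are proved in a few lines.

Our starting point is that the common denominator of the sample ACF can be cleared from the criterion itself, without moving the minimizer. The problem is then linear in the autocovariances, and the intermediate limit theory for autocorrelations becomes unnecessary. Section~\ref{sec:theory} contains the theorem and its entire proof. Section~\ref{sec:moments} gives a by-product on convergence of the variance.

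\section{Fixed-lag projection and its limit}\label{sec:theory}
We keep the notation of \citet{Sim2026}. For a stationary process $(X_t)_{t\in\mathbb Z}$, put $Y_t=X_t-\E X_t$, $\gamma_k=\E(Y_tY_{t-k})$, and $\rho_k=\gamma_k/\gamma_0$. Fix an integer $K\geq1$ and a compact interval $\mathcal P\subset(-1,1)$. A bar denotes an average over $t=1,\ldots,T$, where $T>K$. The sample autocovariances and autocorrelations are
\[
 \widehat\gamma_k=\frac1T\sum_{t=k+1}^T(X_t-\bar X_T)(X_{t-k}-\bar X_T),
 \qquad \widehat\rho_k=\frac{\widehat\gamma_k}{\widehat\gamma_0}.
\]
On a constant sample every $\widehat\gamma_k$ vanishes and $\widehat\rho_k$ may be assigned any value, so $\widehat\gamma_k=\widehat\gamma_0\widehat\rho_k$ always holds. With $m_k(p)=p^k$, define
\[
 S_K(p)=\sum_{k=1}^K\{\rho_k-m_k(p)\}^2,\qquad
 \widehat S_K(p)=\sum_{k=1}^K\{\widehat\rho_k-m_k(p)\}^2 .
\]
The target $p^\star$ minimizes $S_K$ over $\mathcal P$, and $\widehat p$ is any measurable minimizer of $\widehat S_K$ over $\mathcal P$.

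\subsection{Curvature, score, and regularity}
Primes denote derivatives in $p$, and $b_k=m_k'(p^\star)$. The Gauss--Newton and full curvatures are
\begin{equation}
 q=\sum_{k=1}^K b_k^2,\qquad
 A=\tfrac12S_K''(p^\star)=q-\sum_{k=1}^K\{\rho_k-m_k(p^\star)\}m_k''(p^\star).
 \label{eq:curvatures}
\end{equation}
Substituting $(\widehat p,\widehat\rho)$ for $(p^\star,\rho)$ in these sums defines $\widehat q$ and $\widehat A$. The score and its long-run variance are
\begin{equation}
 u_t=\frac1{\gamma_0}\sum_{k=1}^K b_k\{Y_tY_{t-k}-(p^\star)^kY_t^2\},
 \qquad \Omega=\sum_{h\in\mathbb Z}\Cov(u_t,u_{t-h}).
 \label{eq:score}
\end{equation}
Write $V_t=(Y_t^2,Y_tY_{t-1},\ldots,Y_tY_{t-K})^\top$, $v=\E V_t=(\gamma_0,\ldots,\gamma_K)^\top$, and $\widehat v=(\widehat\gamma_0,\ldots,\widehat\gamma_K)^\top$. Our hypotheses are those of \citet[Assumption~2.1]{Sim2026}.

\begin{assumption}[Moments and identification]\label{ass:regular}
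(i) $(X_t)$ is strictly stationary and ergodic, with finite fourth moment and positive variance, and $\bar Y_T=O_p(T^{-1/2})$.
(ii) The series $\Sigma_V=\sum_{h\in\mathbb Z}\Cov(V_t,V_{t-h})$ converges absolutely in each entry, and $\sqrt T(\bar V_T-v)\xrightarrow{d}N(0,\Sigma_V)$.
(iii) $S_K$ has exactly one minimizer $p^\star$ on $\mathcal P$, this point is interior, $A>0$, and $0<\Omega<\infty$.
\end{assumption}

\subsection{The limit theorem}
The next statement is Theorem~2.2 of \citet{Sim2026}, with the remainder $o_p(1)$ sharpened to $O_p(T^{-1/2})$.

\begin{theorem}[Full-curvature limit]\label{thm:main}
If Assumption~\ref{ass:regular} holds, then $(\widehat p,\widehat A,\widehat q)\to_p(p^\star,A,q)$ and
\begin{equation}
 \sqrt T(\widehat p-p^\star)
 =\frac1{A\sqrt T}\sum_{t=1}^T u_t+O_p(T^{-1/2})
 \xrightarrow{d}N\!\left(0,\frac{\Omega}{A^2}\right).
 \label{eq:main}
\end{equation}
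\end{theorem}

\begin{proof}
Put $\delta=\widehat p-p^\star$, $e=\widehat v-v$, and $Z_t=Y_t-\bar Y_T$. Since $\sum_{t=1}^TZ_t=0$,
\begin{equation}
 T\widehat\gamma_k=\sum_{t=1}^TY_tY_{t-k}-\bar Y_T\sum_{t=1}^TY_{t-k}-\sum_{t=1}^kZ_tZ_{t-k},
 \qquad 0\leq k\leq K.
 \label{eq:centering}
\end{equation}
The last two terms are $O_p(1)$, because $\sum_{t=1}^TY_{t-k}$ has the law of $T\bar Y_T$ and $k$ is fixed. Hence
\begin{equation}
 e=\bar V_T-v+O_p(T^{-1})=O_p(T^{-1/2}).
 \label{eq:error}
\end{equation}

\emph{Clearing the denominator.} For $w=(w_0,\ldots,w_K)^\top$, let
\[
 L(p;w)=\frac1{\gamma_0}\sum_{k=1}^K(w_0p^{2k}-2w_kp^k).
\]
This is polynomial in $p$ and linear in $w$, so $|L'(p;w)|$ and $|L''(p;w)|$ are at most $C\|w\|$ on $\mathcal P$ for a constant $C$. Expanding the squares gives $L(p;v)=S_K(p)-S_K(0)$ and $L(p;\widehat v)=(\widehat\gamma_0/\gamma_0)\{\widehat S_K(p)-\widehat S_K(0)\}$. Thus $\widehat p$ minimizes $L(p;\widehat v)$, and by linearity
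\begin{equation}
 \widehat p\ \text{ minimizes }\ S_K(p)+L(p;e)\ \text{ over }\mathcal P.
 \label{eq:linear}
\end{equation}

\emph{Consistency and rate.} The polynomial $S_K(p)-S_K(p^\star)$ has a double root at the interior minimizer $p^\star$, so it equals $(p-p^\star)^2Q(p)$ for a polynomial $Q$. We have $Q(p^\star)=A>0$, and $Q>0$ elsewhere on $\mathcal P$ by uniqueness. With $c=\min_{\mathcal P}Q>0$, comparing $\widehat p$ with $p^\star$ in \eqref{eq:linear} gives
\begin{equation}
 c\,\delta^2\leq S_K(\widehat p)-S_K(p^\star)
 \leq L(p^\star;e)-L(\widehat p;e)\leq C\|e\|\,|\delta|.
 \label{eq:basic}
\end{equation}
Therefore $|\delta|\leq(C/c)\|e\|=O_p(T^{-1/2})$. In particular $(\widehat p,\widehat v)\to_p(p^\star,v)$, and $(\widehat A,\widehat q)\to_p(A,q)$ by continuity.

\emph{Expansion.} With probability tending to one, $\widehat p$ is interior and the derivative in \eqref{eq:linear} vanishes there. On that event,
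\begin{equation}
 0=S_K'(\widehat p)+L'(\widehat p;e)
 =2A\delta+L'(p^\star;e)+O(\delta^2+|\delta|\,\|e\|).
 \label{eq:foc}
\end{equation}
By definition, $L'(p^\star;V_t)=-2u_t$, while $L'(p^\star;v)=S_K'(p^\star)=0$. So \eqref{eq:error} turns \eqref{eq:foc} into $A\delta=\bar u_T+O_p(T^{-1})$, which is the expansion in \eqref{eq:main}. The same two identities show that $u_t=\ell^\top(V_t-v)$ for a fixed vector $\ell$. Hence $\sqrt T\,\bar u_T\xrightarrow{d}N(0,\ell^\top\Sigma_V\ell)=N(0,\Omega)$.
\end{proof}

The proof also shows why the full curvature appears. In \eqref{eq:linear} the data perturb the population criterion itself, so the response of the minimizer is governed by $S_K''(p^\star)=2A$. The residuals need no separate treatment, and correctly specified and misspecified models are handled identically.

\section{Convergence of the variance}\label{sec:moments}
\citet{Sim2026} compares simulated standard deviations with $\sqrt{\Omega/T}/A$ and notes that the weak limit does not by itself give convergence of moments. Inequality \eqref{eq:basic} supplies the missing uniform integrability, since it holds on every sample, including those on which $\widehat p$ is an endpoint. This section is not needed for Theorem~\ref{thm:main}.

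We use two standard facts about random variables $W_T\xrightarrow{d}W$ \citep[Theorems~3.5 and~3.6]{Billingsley1999}. If $(W_T)$ is uniformly integrable, then $\E W_T\to\E W$. Conversely, if $W_T$ and $W$ are nonnegative and integrable and $\E W_T\to\E W$, then $(W_T)$ is uniformly integrable.

\begin{proposition}[First two moments]\label{prop:moments}
Suppose that Assumption~\ref{ass:regular} holds and $T\,\E\bar Y_T^4\to0$. Then
\[
 \sqrt T(\E\widehat p-p^\star)\to0,\qquad T\Var(\widehat p)\to\Omega/A^2 .
\]
For a Gaussian process, the condition on $\bar Y_T$ follows from Assumption~\ref{ass:regular}.
\end{proposition}

\begin{proof}
Let $\xi_T=\sqrt T(\bar V_T-v)$ and $r_T=\widehat v-\bar V_T$. By \eqref{eq:basic},
\[
 T(\widehat p-p^\star)^2\leq2(C/c)^2\{\|\xi_T\|^2+T\|r_T\|^2\},
\]
where the norm is Euclidean. Absolute summability gives
\[
 \E\|\xi_T\|^2=\sum_{|h|<T}\left(1-\frac{|h|}T\right)\operatorname{tr}\Cov(V_t,V_{t-h})
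 \longrightarrow\operatorname{tr}\Sigma_V .
\]
This is the mean of the weak limit of $\|\xi_T\|^2$, so that sequence is uniformly integrable. Appendix~\ref{app:remainder} shows that $T\,\E\|r_T\|^2\to0$. Thus $T(\widehat p-p^\star)^2$ is uniformly integrable, and the first two moments converge in \eqref{eq:main}. In the Gaussian case, $\sqrt T\,\bar Y_T$ is a tight sequence of centered normal variables. Its variances are therefore bounded, and $\E\bar Y_T^4=3\{\Var(\bar Y_T)\}^2=O(T^{-2})$.
\end{proof}

\section{Discussion}\label{sec:discussion}
\subsection{Comparison with the delta-method argument}
Table~\ref{tab:comparison} lists what becomes of each stage of the earlier proof. Two stages disappear. The ratio expansion introduces the terms $\rho_kY_t^2$, and the orthogonality argument then exchanges them for $(p^\star)^kY_t^2$; differentiating $L$ produces the latter terms directly. The other two stages reduce to the displays \eqref{eq:basic} and \eqref{eq:foc}. Since the rate is known before the expansion, its remainder is bounded at once and no random curvature has to be inverted.

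\begin{table}[htbp]\centering\small
\caption{Stages in the proof of \citet[Theorem~2.2 and Appendix~A.1]{Sim2026} and their counterparts in Section~\ref{sec:theory}.}\label{tab:comparison}
\begin{tabularx}{\linewidth}{>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
Delta-method proof & Present proof\\
\midrule
Uniform convergence and argmin consistency & Inequality \eqref{eq:basic}, which also gives the rate\\
\addlinespace
Ratio delta method for the $K$ autocorrelations & Not needed, as \eqref{eq:linear} is exact\\
\addlinespace
Implicit-function expansion in $(p,\rho_1,\ldots,\rho_K)$ & Expansion \eqref{eq:foc} of a polynomial in one variable\\
\addlinespace
Conversion of the score by residual orthogonality & Not needed, as $u_t=-\tfrac12L'(p^\star;V_t)$\\
\bottomrule
\end{tabularx}
\end{table}

Both proofs use the assumed central limit theorem for $V_t$ and the first-order conditions. Both also use the centering estimate \eqref{eq:error}, which appears in \citet[Appendix~A.1]{Sim2026} and is rederived here from the identity \eqref{eq:centering}.

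\subsection{Limitations}
The reduction \eqref{eq:linear} relies on a least-squares criterion and on a denominator common to all lags. The constant $c$ depends on the process, and it is small when another local minimum of $S_K$ nearly ties with $p^\star$. As in the original theorem, $K$ does not grow with $T$. Proposition~\ref{prop:moments} concerns $\widehat p$ and its true variance, and makes no claim about estimated standard errors or finite-sample coverage.

\subsection{Conclusion}
Once the sample variance is cleared from the criterion, the exponential-ACF fit is the minimization of a fixed polynomial under a linear perturbation. Comparing two values of that criterion and differentiating it once proves the full-curvature limit.

\section*{Data and code availability}
This note uses no data or code.

\section*{Declaration of generative AI use}
The proofs and text were produced by Claude (Anthropic).

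\begingroup
\raggedright
\endgroup

\appendix
\section{Mean-square bound for centering and boundary terms}\label{app:remainder}
This calculation is used only in Proposition~\ref{prop:moments}. Write $\|W\|_s=(\E|W|^s)^{1/s}$. By \eqref{eq:centering}, the entry of $r_T$ at lag $k$ is
\[
 r_{T,k}=-\bar Y_T\cdot\frac1T\sum_{t=1}^TY_{t-k}-\frac1T\sum_{t=1}^kZ_tZ_{t-k}.
\]
The two factors in the first term have the same law, and $\|Z_t\|_4\leq2\|Y_0\|_4$ by Minkowski's inequality. The Cauchy--Schwarz inequality therefore gives
\[
 \|r_{T,k}\|_2\leq\|\bar Y_T\|_4^2+\frac{4K\|Y_0\|_4^2}{T}.
\]
When $T\,\E\bar Y_T^4\to0$, the right side is $o(T^{-1/2})$. Squaring and summing over $k=0,\ldots,K$ yields $T\,\E\|r_T\|^2\to0$.

\end{document}
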